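# The Price of Partial Monotonicity in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonicity ratio $m\in[0,1]$ of a non-negative set function measures how close the function is to being monotone. For submodular maximization under a cardinality or matroid constraint, Mualem and Feldman proved the approximation ratio $m(1-1/e)+(1-m)/e$. They expected that tailored algorithms could do better, and they asked whether the monotone ratio $1-1/e$ is out of reach for all $m<1$.

We answer both questions. First, no algorithm making polynomially many value queries beats $1-1/e-0.131(1-m)$, even under a cardinality constraint. Hence, the optimal ratio is $1-1/e-\Theta(1-m)$. Second, we give an algorithm for matroid constraints that improves the guarantee of Mualem and Feldman by $m(1-m)/50-\varepsilon$. This algorithm has to use partial monotonicity in a new way: for $m\ge 1/2$, we prove that their guarantee is exactly optimal under the weaker hypothesis on which their analysis rests.

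## 1 Introduction

Submodular objectives in machine learning often combine a monotone coverage term with a penalty for redundancy. Even a small penalty can destroy monotonicity, and this has a large effect on the classical guarantees. Under a cardinality or matroid constraint, the optimal ratio drops from $1-1/e\approx0.632$ to less than $0.471$.

A more gradual description is given by a parameter due to Iyer [Iye15] and Mualem and Feldman [MF22]. A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is *$m$-monotone* if
$$f(T)\ge m\cdot f(S)\qquad\text{for all }S\subseteq T\subseteq\mathcal N,$$
and the largest such $m\in[0,1]$ is its *monotonicity ratio*. Mualem and Feldman showed that Random Greedy [BFNS14] (for a cardinality constraint) and Measured Continuous Greedy [FNS11] (for a matroid constraint, up to an $o(1)$ term) attain the ratio
$$\alpha_0(m)\triangleq m(1-1/e)+(1-m)/e .$$
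They also proved inapproximability results, but these do not go below $1-1/e$ once $m$ exceeds roughly $0.56$ (cardinality) or $0.59$ (matroid).

Their work leaves two questions.

- Does every violation of monotonicity have a price, or is $1-1/e$ attainable for some $m<1$?
- Can the linear interpolation $\alpha_0(m)$ be beaten when $m$ is large?

We show that every violation has a price, and that $\alpha_0(m)$ can be beaten for every $m\in(0,1)$.

**Remark.** As in [MF22], the objective is accessed through a value oracle, and our algorithms do not need to know $m$.

### 1.1 Our Results

Our first main result (Theorem 4.1) is that no efficient algorithm for a cardinality constraint, and hence for a matroid constraint, beats
$$\beta(m)\triangleq1-\frac1e-(1-m)\cdot\min\left\{p^2,\;2p^2-\frac{\sqrt e-1}{3+\sqrt e-m}\right\},\qquad p\triangleq1-e^{-1/2}.$$
The minimum always lies between $0.131$ and $0.155$. Thus $\beta(m)<1-1/e$ for every $m<1$, which settles the open question in Section 4 of [MF22].

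Our second main result (Theorem 5.1) is an algorithm for matroid constraints with ratio
$$\alpha_0(m)+m(1-m)/50-\varepsilon .$$
The gain is small, but it crosses a barrier. The analyses of [MF22] use partial monotonicity only for supersets of the solution they compete with. Theorem 4.2 shows that, with only this information, $\alpha_0(m)$ is optimal for every $m\in[1/2,1)$.

Table 1 compares the bounds. At the listed values $m\ge1/2$, the gap between algorithms and hardness is more than halved.

| $m$ | Previous ratio | Theorem 5.1 | Theorem 4.1 | Previous hardness (matroid / cardinality) |
|---|---|---|---|---|
| 0.2 | $\chi$ | no gain | **0.509** | 0.523 / 0.537 |
| 0.4 | 0.473 | **0.478** | **0.540** | 0.576 / 0.588 |
| 0.5 | 0.500 | **0.505** | **0.556** | 0.605 / 0.615 |
| 0.6 | 0.526 | **0.531** | **0.573** | $1-1/e$ |
| 0.8 | 0.579 | **0.582** | **0.604** | $1-1/e$ |

*Table 1. Ratios are rounded down and hardness bounds are rounded up. Here $\chi<0.4705$ is the optimal ratio for $m=0$.*

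We do not determine the optimal constrained ratio. Our algorithm improves on all previous guarantees known to us for $0.38\le m<1$; for small $m$, the ratio $\chi$ is better. Our hardness bound lies below the curves of [MF22] throughout $0<m<1$; at $m=0$, a stronger bound is known [AL26].

For the unconstrained problem, we observe in Section 3 that a known inequality closes the gap left in [MF22]. The optimal ratio there is $1/(2-m)$.

### 1.2 Additional Related Work

The case $m=0$ has progressed rapidly. The ratio $0.401$ of Buchbinder and Feldman [BF24] was raised to $4/9$ by Aggarwal and Lu [AL26], and then to $2\sqrt3-3$ by Aggarwal and Du [AD26]. The hardness bound $0.478$ [OV11, Qi22] was lowered to $8/17$ by Feldman and Kuhnle [FK26] and to about $0.47044$ in [AL26]. Chen et al. [CGL+27] characterized the optimal ratio as a variational constant $\chi$.

Our algorithm follows the framework of Pedramfar and Aggarwal [PA24]: prove an inequality whose error term is linear in the unknown optimum, and remove that term by online gradient ascent. We also borrow from [AL26] the idea of telescoping along a sorted chain of coordinates that descends from a large point. Small and large coordinates are treated separately in [AD26, CGL+27] as well. The sources of the gadgets in our hard instances are given in Section 4.

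## 2 Preliminaries and Basic Observations

Throughout, $n=|\mathcal N|$, $\delta=1-m$ and $c=1-1/e$, so that $\alpha_0(m)=c-(1-2/e)\delta$. We write $\mathbf 1_S$ for the characteristic vector of $S$, and $\vee$ for the coordinate-wise maximum. For a vector $x$ and a set $S$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere.

The multilinear extension $F(x)$ is the expected value of $f$ on a random set that contains each element $u$ independently with probability $x_u$.

**Lemma 2.1.** *Let $f$ be non-negative, $m$-monotone and submodular. The following hold for points of $[0,1]^{\mathcal N}$.*

*(a) If $x\le y$, then $\nabla F(x)\ge\nabla F(y)$. Hence $F(x+d)-F(x)\ge F(y+d)-F(y)$ for $d\ge0$.*

*(b) If $x\le y$ or $y\le x$, then $F$ is concave on the segment between them. In particular, $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle$.*

*(c) If a random vector $X$ is supported on a finite chain $x^1\le\dots\le x^k$, then $F(\mathbb E X)\ge\mathbb E F(X)$.*

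*(d) If $x\le y$, then $F(y)\ge mF(x)$.*

*Proof.* Parts (a) and (b) hold because all second partial derivatives of $F$ are non-positive. For (c), note that $\mathbb EX$ is a convex combination of $x^1$ and the conditional mean of the other points. This mean dominates $x^1$, so (b) and induction apply. For (d), couple the two random sets so that one contains the other. ∎

Our hardness results use the symmetry gap technique of Vondrák [Von13], as extended to $m$-monotone functions in [MF22]. Given a group $\mathcal G$ of permutations of $\mathcal N$, let $\bar x$ be obtained by averaging $x$ over each orbit. Appendix A derives the following formulation from the lemmata of these papers.

**Theorem 2.2.** *Let $f$ be non-negative, $m$-monotone, submodular and invariant under $\mathcal G$. Let $k$ be an integer, let $|O|\le k$, and define $\Gamma=\max\{F(\bar x): x\in[0,1]^{\mathcal N},\ \|x\|_1\le k\}$. Fix $\varepsilon>0$ and a randomized algorithm making polynomially many value queries. Then there is a cardinality-constrained instance, with a non-negative $m$-monotone submodular objective $\tilde f$ and a feasible set $\tilde O$, such that*

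1. *$|\tilde f(\tilde O)-f(O)|\le\varepsilon$;*
2. *$\min_{T\supseteq\tilde O}\tilde f(T)\ge\min_{T\supseteq O}f(T)-\varepsilon$;*
3. *the expected value of the algorithm's output is at most $\Gamma+\varepsilon$.*

## 3 Unconstrained Maximization

Theorem 3.1 of [MF22] places the optimal unconstrained ratio between $\max\{m,(2+m)/4\}$ and $1/(2-m)$. The upper end is the right one. This follows directly from an asymmetric analysis of the randomized double greedy algorithm [BFNS15] due to Qi [Qi22] (see also [BF24]); we only choose its parameter.

**Proposition 3.1.** *Randomized double greedy is a $1/(2-m)$-approximation for unconstrained maximization of a non-negative $m$-monotone submodular function.*

*Proof.* The cited analysis shows that, for every $r\ge1$, the output $S$ obeys
$$\mathbb E f(S)\ge\frac{2r\,f(OPT)+f(\varnothing)+r^2f(\mathcal N)}{(r+1)^2}.$$
For $m<1$, take $r=1/\delta$ and use $f(\mathcal N)\ge mf(OPT)$. The resulting ratio is $(2\delta+m)/(1+\delta)^2=1/(2-m)$. The case $m=1$ follows by taking a limit. ∎

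## 4 Maximization subject to a Cardinality Constraint

This section contains our two negative results. The first strengthens Theorems 4.3 and 5.4 of [MF22], and is proved in Section 4.1.

**Theorem 4.1.** *Fix $m\in[0,1)$ and $\varepsilon>0$. No algorithm making polynomially many value queries is a $(\beta(m)+\varepsilon)$-approximation for maximizing a non-negative $m$-monotone submodular function subject to a cardinality constraint.*

To state the second, call a set $O$ *$m$-anchored* if $f(T)\ge mf(O)$ for all $T\supseteq O$. The proof of Theorem 4.2 of [MF22] shows that Random Greedy obtains expected value at least $\alpha_0(m)f(O)$ for every feasible $m$-anchored set $O$. Section 4.2 shows that this statement cannot be improved.

**Theorem 4.2.** *Fix $m\in[1/2,1)$ and $\varepsilon>0$. No algorithm making polynomially many value queries obtains expected value at least $(\alpha_0(m)+\varepsilon)f(O)$ for every non-negative submodular $f$, every cardinality constraint and every feasible $m$-anchored set $O$.*

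### 4.1 Inapproximability for Every $m<1$

The instance of [MF22] modifies that of Oveis Gharan and Vondrák [OV11] so that each summand is $m$-monotone. We require this only of the sum, and use a coverage term to compensate for summands that are far from monotone. The instance also uses a hyperedge term of the kind appearing in [FK26], and the replication idea of [Qi22].

Let $r=\sqrt e-1=p/(1-p)$, and note that $c=2p-p^2$. Define
$$\lambda_1=r\delta,\qquad\lambda_2=\min\{\lambda_1,\delta(1-\lambda_1)\},\qquad\lambda_3=\delta(1-\lambda_1)-\lambda_2,\qquad\lambda_4=m(1-\lambda_1).$$
These weights are non-negative and sum to $1$. Consider the multilinear polynomial
$$\begin{aligned}\varphi(U,V,A,B)={}&\lambda_1\big(U+V-(2-m)UV\big)+\lambda_2\big(A(1-U)+B(1-V)\big)\\&+(A+B-AB)\big(\lambda_3(1-UV)+\lambda_4\big).\end{aligned}$$

For a large integer $\ell$, the ground set consists of two elements $u,v$ and disjoint sets $A_1,B_1,\dots,A_\ell,B_\ell$, each of size $\ell$. The cardinality bound is $k=\ell+1$, and the objective is
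$$f(S)=\frac1\ell\sum_{j=1}^\ell\varphi\big(\mathbf 1[u\in S],\mathbf 1[v\in S],\mathbf 1[S\cap A_j\ne\varnothing],\mathbf 1[S\cap B_j\ne\varnothing]\big).$$

**Lemma 4.3.** *The function $f$ is non-negative, submodular and $m$-monotone.*

*Proof.* For disjoint sets $X$ and $Y$, consider the function $\mathbf 1[S\cap X\ne\varnothing]\cdot\mathbf 1[Y\not\subseteq S]$. The marginal of an element of $X$ is $\mathbf 1[S\cap X=\varnothing]\cdot\mathbf 1[Y\not\subseteq S]$. The marginal of $y\in Y\setminus S$ is $-\mathbf 1[S\cap X\neq\varnothing]\cdot\mathbf 1[Y\setminus\{y\}\subseteq S]$. Both are non-increasing in $S$, so this function is submodular. Since
$$U+V-(2-m)UV=m(U+V-UV)+\delta\big(U(1-V)+V(1-U)\big),$$
$f$ is a non-negative combination of such functions and of coverage functions. Hence it is non-negative and submodular.

It remains to check that $\varphi$ is $m$-monotone on $\{0,1\}^4$. Suppose first that $A+B\ge1$.

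- If $U=V=0$, then $1-\lambda_1\le\varphi\le1-\lambda_1+\lambda_2$.
- If $U+V=1$, then $\lambda_1+\lambda_4\le\varphi\le1$.
- If $U=V=1$, then $\varphi=m\lambda_1+\lambda_4=m$.

As $\lambda_2\le\lambda_1\le\delta$, we have $m\le\varphi\le1$ in all three cases. When $A=B=0$, the value of $\varphi$ is $0$, $\lambda_1$ or $m\lambda_1$, according to whether $U+V$ is $0$, $1$ or $2$.

Now take two comparable points. If the larger has $A+B\ge1$, then its value is at least $m$, while the value of the smaller is at most $1$. Otherwise both points have $A=B=0$, and the claim follows from the three values just listed. ∎

Let $\mathcal G$ be generated by the permutations inside each $A_j$ and each $B_j$, the permutations of the index $j$, and a map that swaps $u$ with $v$ and every $A_j$ with $B_j$. Then $f$ is invariant under $\mathcal G$, and the orbits are $\{u,v\}$ and its complement.

**Lemma 4.4.** *For this instance, $\Gamma\le\beta(m)+o(1)$ as $\ell\to\infty$.*

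*Proof.* A feasible symmetric point has some value $z$ on $u$ and $v$, and a value $\xi\le(\ell+1)/(2\ell^2)$ elsewhere. Its multilinear value is $\varphi(z,z,p',p')$, where $p'=1-(1-\xi)^\ell\le p+o(1)$. Since $\varphi$ is non-decreasing in its last two arguments, it suffices to bound
$$\varphi(z,z,p,p)=c(1-\lambda_1-\lambda_2)+2p\lambda_2+2z(\lambda_1-p\lambda_2)-z^2\big((2-m)\lambda_1+c\lambda_3\big).$$
The maximum of this expression over all real $z$ is
$$c(1-\lambda_1-\lambda_2)+2p\lambda_2+\frac{(\lambda_1-p\lambda_2)^2}{(2-m)\lambda_1+c\lambda_3}.\tag{1}$$
We evaluate it using the identity $(1-p)\lambda_1=p\delta$.

If $(2-m)r\ge1$, then $\lambda_2=\delta(1-\lambda_1)$ and $\lambda_3=0$. Here $\lambda_1-p\lambda_2=p(2-m)\lambda_1$, so the fraction in (1) equals $p^2(2-m)\lambda_1=p^2(\lambda_1+\delta-\lambda_2)$. Thus (1) equals
$$c-2p(1-p)\lambda_1+p^2\delta=c-p^2\delta .$$

If $(2-m)r<1$, then $\lambda_2=\lambda_1$ and $\lambda_3=\delta-(2-m)\lambda_1$. Since $(1-p)^2=1/e$ and $e-1=r(\sqrt e+1)$, expression (1) equals
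$$c-2p(1-p)\lambda_1+\frac{\lambda_1^2}{(2-m)\lambda_1+(e-1)\delta}=c-\delta\left(2p^2-\frac r{3+\sqrt e-m}\right).$$
In both cases the value is at most $\beta(m)$. ∎

*Proof of Theorem 4.1.* Let $O$ consist of $u$ and one element from each $B_j$. Then $|O|=k$ and $f(O)=\varphi(1,0,0,1)=1$. By Lemmata 4.3 and 4.4, the theorem follows from Theorem 2.2 with a large enough $\ell$ and a small enough error parameter. ∎

### 4.2 Optimality of the Linear Interpolation for Anchored Solutions

The next instance combines a coverage function with a directed cut gadget, which also appears in [FK26].

*Proof of Theorem 4.2.* Choose $m'\in(m,1)$ with $\alpha_0(m')\le\alpha_0(m)+\varepsilon/2$, and let $d=1-m'\le1/2$. The ground set has elements $b_i$ and $a_{i,j}$ for $i\in[\ell]$ and $j\in[\ell^2]$. Let $k=\ell^2+\ell-1$, and define
$$f(S)=\frac d\ell\sum_i\mathbf 1[b_i\in S]+\frac1{\ell^2}\sum_j\Big((1-2d)\,\mathbf 1[\exists i:a_{i,j}\in S]+d\sum_i\mathbf 1[a_{i,j}\in S,\ b_i\notin S]\Big).$$
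This function is non-negative, submodular and invariant under permutations of either index.

The set $O=\{a_{1,j}:j\in[\ell^2]\}\cup\{b_i:i\ne1\}$ has size $k$ and value $1-d/\ell$. Each of its supersets has value at least $d(1-1/\ell)+1-2d=m'-d/\ell$.

A feasible symmetric point has a value $z$ on the elements $b_i$ and a value $\xi$ on the others, where $\ell\xi\le1+1/\ell$. Its multilinear value is
$$dz+d\ell\xi(1-z)+(1-2d)\big(1-(1-\xi)^\ell\big)\le d+(1-2d)c+o(1)=\alpha_0(m')+o(1).$$

Apply Theorem 2.2, regarding $f$ as $0$-monotone, with a large $\ell$ and a small error parameter. Since $m'>m$, the set $\tilde O$ is $m$-anchored. However, the algorithm obtains less than $(\alpha_0(m)+\varepsilon)\tilde f(\tilde O)$. ∎

## 5 Maximization subject to a Matroid Constraint

The following theorem improves the guarantees of Theorems 4.2 and 5.2 of [MF22].

**Theorem 5.1.** *For every constant $\varepsilon>0$, there is a randomized polynomial time algorithm with approximation ratio at least*
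$$m(1-1/e)+\frac{1-m}e+\frac{m(1-m)}{50}-\varepsilon$$
*for maximizing a non-negative $m$-monotone submodular function subject to a matroid constraint.*

The instance of Section 4.2 shows what must be overcome. There, almost all the elements $b_i$ belong to $O$, and the one exception causes all the damage. We bound such damage by evaluating it at a point that may lie far outside the matroid polytope. If the objective is small at this point, then $m$-monotonicity makes the damage small. If the objective is large there, then concavity gives a gain that pays for the damage.

Section 5.1 describes the algorithm and reduces Theorem 5.1 to a single inequality. Sections 5.2–5.4 prove that inequality.

### 5.1 The Algorithm

For now, assume that $m\in(0,1)$ is known. For $s\in[0,1]$, let
$$W(s)=\int_0^1e^{t-1}(1-e^{-ts})\,dt .$$
This function is increasing and concave, and it obeys
$$W(1)=1-\frac2e,\qquad W'(s)\ge\frac1{2e},\qquad W(s)\ge\frac se-\Big(1-\frac2e\Big)\frac{s^2}2.\tag{2}$$
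The last bound follows from $1-e^{-z}\ge z-z^2/2$.

We use the parameters
$$\rho=\frac m7,\qquad\eta=\frac\delta{20},\qquad a=\frac{e-1}{e-1+m},\qquad\nu=\frac a{1-a}=\frac{e-1}m,$$
and define $\theta$ by $W(\theta)=(1-\rho)W(1)$. By (2), $1-\theta\le2e\rho W(1)<0.21m$, whereas $1-a\ge m/e$. Thus $a<\theta$, and clearly $\eta<\theta$.

We need two independent random variables.

- The *threshold* $s$ has density $W(\theta)W'(s)/W(s)^2$ on $[\theta,1)$, and equals $1$ with the remaining probability $1-\rho$.
- The *time* $\tau$ has density $e^{t-1}(1-e^{-t\eta})/W(\eta)$ at $t\in(0,1]$.

Given $x\in[0,1]^{\mathcal N}$, name the elements $1,\dots,n$ so that $x_1\ge\dots\ge x_n$, breaking ties by a fixed rule. Let $H_r=\{i:x_i>r\}$ and $L_r=\mathcal N\setminus H_r$. Define
$$y_i(t)=1-e^{-tx_i},\qquad q_s(t)=a\mathbf 1_{H_s}+y(t)_{L_s},\qquad w_i(t)=\min\Big\{1,\frac{y_i(t)}{1-e^{-t\eta}}\Big\}.$$
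The candidate solution is $q_s(1)$, which is at most $x$ because $a<\theta\le s$. The point $w(t)$ is the distant point mentioned above. It equals $1$ on $H_\eta$. On $L_\eta$, the concavity of $r\mapsto1-e^{-tr}$ gives $w_i(t)\ge x_i/\eta$.

Given $s$ and $\tau$, write $w=w(\tau)$ and $v=a\mathbf 1_{H_s}+w_{L_s}$. Let
$$U_i=F\big(w-(1-a)\mathbf 1_{[i]}\big)\quad(0\le i\le|H_\theta|),\qquad V_i=F\big(v\vee\mathbf 1_{L_\eta\cap[i]}\big)\quad(0\le i\le n).$$
We define four vectors, whose unspecified coordinates are zero:
$$\begin{aligned}g^0_i&=\int_0^1e^{t-1}(1-y_i(t))\,\partial_iF(q_s(t))\,dt&&(i\in L_s),\\ g^1_i&=(1-w_i)\,\partial_iF(w_{L_s})&&(i\in L_s),\\ g^2_i&=\nu(U_{i-1}-U_i)&&(i\in H_s),\\ g^3_i&=V_{i-1}-V_i&&(i\in L_\eta).\end{aligned}$$
The ascent direction of the algorithm is
$$g(x)=\mathbb E_{s,\tau}\big[g^0+c\cdot\mathbf 1[s<1]\cdot(g^1+g^2+g^3)\big].$$

**Proposition 5.2.** *For every $x\in[0,1]^{\mathcal N}$ and $O\subseteq\mathcal N$, with $o=\mathbf 1_O$,*
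$$\mathbb E_sF(q_s(1))+\langle g(x),o-x\rangle\ge\big(\alpha_0(m)+m\delta/50\big)f(O).$$

Delete the loops of the matroid, and let $P$ be its polytope. Let $M$ be the largest value of a set of size at most one. Then $M\le f(OPT)$ and $f\le nM$, and we may assume $M>0$.

We get an unbiased estimate $\hat g$ of $g(x)$ by sampling $s$, $\tau$, a uniform value of $t$ for the integral, and the random sets that define $F$. This takes $O(n)$ value queries, and $\|\hat g\|_2\le G\triangleq(3+\nu)n^{3/2}M$.

> **Algorithm 1.**
> 1. Let $J=\lceil(3+\nu)^2n^4/\varepsilon^2\rceil$, $\gamma=\sqrt{n/J}/G$ and $x^1=0$.
> 2. For $j=1,\dots,J$, sample an estimate $\hat g^j$ of $g(x^j)$, and let $x^{j+1}$ be the Euclidean projection of $x^j+\gamma\hat g^j$ onto $P$.
> 3. Pick a uniform $j\in[J]$ and a fresh threshold $s$. Let $q$ be the point $q_s(1)$ defined by $x^j$.
> 4. Round $q$ to an independent set $S$ with $\mathbb Ef(S)\ge F(q)$, and return $S$.

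Projection onto $P$ takes polynomial time [Gro91]. Since $0\le q\le x^j$, we have $q\in P$, so Step 4 can use pipage rounding [Von13]. We treat scalar computations as exact; polynomially many bits of precision change the guarantee only negligibly.

*Proof of Theorem 5.1, assuming Proposition 5.2.* Let $o=\mathbf 1_{OPT}$. Projection does not increase the distance to $o$, and so, as in [Zin03],
$$2\gamma\langle\hat g^j,o-x^j\rangle\le\|x^j-o\|_2^2-\|x^{j+1}-o\|_2^2+\gamma^2G^2 .$$
Summing and taking expectations gives
$$\frac1J\sum_{j=1}^J\mathbb E\langle g(x^j),o-x^j\rangle\le G\sqrt{n/J}\le\varepsilon f(OPT).$$
Averaging Proposition 5.2 over the iterates now proves the guarantee for a known $m\in(0,1)$.

If $m$ is unknown, run Algorithm 1 with every multiple of $\varepsilon$ in $(0,1)$ in the role of $m$. Also run Measured Continuous Greedy, which covers $m<\varepsilon$, and return the best set found. An $m$-monotone function is $m'$-monotone for all $m'\le m$, and the claimed ratio is $1$-Lipschitz in $m$. Rescaling $\varepsilon$ completes the proof. ∎

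### 5.2 The Value of a Single Candidate

Fix $x$ and $O$ for the rest of the section, and define
$$Z(r)=f(O\cup H_r),\qquad Q=\mathbb E_\tau F(o\vee w(\tau)),\qquad\Phi(s)=W(\eta)Q+\int_\eta^sZ(r)W'(r)\,dr .$$
Note that $Z(1)=f(O)$, and that $Z(r)$ and $Q$ are at least $mf(O)$. The *damage* caused by the elements of $H_s\setminus O$ is
$$D(s)=F(a\,o_{H_s}+o_{L_s})-F(a\mathbf 1_{H_s}+o_{L_s}).$$
In particular, $D(1)=0$.

**Lemma 5.3.** *For every $s\in[\theta,1]$,*
$$F(q_s(1))+\langle g^0,o-x\rangle\ge cf(O)-cD(s)+\Phi(s)-W(s)Z(s).$$

*Proof.* Write $H=H_s$, $L=L_s$ and $q=q_s$. Since $y_i'(t)=x_i(1-y_i(t))$, Lemma 2.1(b) gives
$$F(q(t)\vee o_L)\le F(q(t))+\frac d{dt}F(q(t))+\sum_{i\in L}(o_i-x_i)(1-y_i(t))\,\partial_iF(q(t)).$$
Multiplying by $e^{t-1}$ and integrating, we get
$$F(q(1))+\langle g^0,o-x\rangle\ge\frac{F(a\mathbf 1_H)}e+\int_0^1e^{t-1}F(q(t)\vee o_L)\,dt.\tag{3}$$

By Lemma 2.1(a), raising the coordinates of $H$ from $a$ to $1$ can only reduce the marginal value of increasing the coordinates of $L$. Hence,
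$$F(q(t)\vee o_L)\ge F(a\mathbf 1_H+o_L)+F(\mathbf 1_H\vee o\vee y(t))-Z(s).\tag{4}$$

For $t>0$, consider the following distribution, which is supported on a finite chain:

- the point $o\vee\mathbf 1_H$ has mass $e^{-ts}$;
- the points $o\vee\mathbf 1_{H_r}$, for $r\in[\eta,s]$, have density $te^{-tr}$;
- the point $o\vee w(t)$ has mass $1-e^{-t\eta}$.

Its mean is $1$ on $O\cup H$ and $y_i(t)$ on every other coordinate $i$. Therefore, by Lemma 2.1(c),
$$F(\mathbf 1_H\vee o\vee y(t))\ge e^{-ts}Z(s)+\int_\eta^ste^{-tr}Z(r)\,dr+(1-e^{-t\eta})F(o\vee w(t)).$$
Together with (4), this shows that the integral in (3) is at least
$$cF(a\,o_H+o_L)-cD(s)+\Phi(s)-W(s)Z(s).$$

It remains to prove $F(a\mathbf 1_H)/e+cF(a\,o_H+o_L)\ge cf(O)$. Lemma 2.1(b,d) and the subadditivity of $f$ give
$$F(a\mathbf 1_H)\ge mF(a\,o_H)\ge ma\,f(O\cap H)$$
and
$$F(a\,o_H+o_L)\ge af(O)+(1-a)f(O\cap L)\ge f(O)-(1-a)f(O\cap H).$$
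The terms involving $f(O\cap H)$ cancel, because $ma/e=c(1-a)$. ∎

### 5.3 Bounding the Damage

The next lemma moves the damage to the point $w$. This point does not depend on $O$, so the algorithm can evaluate marginals there.

**Lemma 5.4.** *For every $s\in[\theta,1)$ and $\tau\in(0,1]$,*
$$D(s)\le\frac{\eta(1+\delta)}mF(o\vee w)+\nu\sum_{i\in H_s}(1-x_i)(U_i-U_{i-1})+\langle g^1+g^2+g^3,o-x\rangle.$$

*Proof.* Write $H=H_s$ and $L=L_s$. By Lemma 2.1(a),
$$D(s)\le F\big(a\,o_H+(w\vee o)_L\big)-F(v\vee o_L)=D_1+D_2+D_3,$$
where
$$\begin{aligned}D_1&=F\big(a\,o_H+(w\vee o)_L\big)-F(a\,o_H+w_L),\\ D_2&=F(a\,o_H+w_L)-F(v),\\ D_3&=F(v)-F(v\vee o_L).\end{aligned}$$

*The term $D_1$.* By Lemma 2.1(a,b),
$$D_1\le F((w\vee o)_L)-F(w_L)\le\langle g^1,o\rangle.$$
Let $K=\{i\in L:\partial_iF(w_L)>0\}$. Every $i$ satisfies $x_i(1-w_i)\le\eta w_i$, since either $w_i=1$ or $w_i\ge x_i/\eta$. Using Lemma 2.1(b) again,
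$$\langle g^1,x\rangle\le\eta\sum_{i\in K}w_i\,\partial_iF(w_L)\le\eta\big(F(w_L)-F(w_{L\setminus K})\big)\le\eta F(w_L).$$
Thus $D_1\le\eta F(w_L)+\langle g^1,o-x\rangle$.

*The term $D_2$.* Move from $a\,o_H+w_L$ to $v$ by raising the coordinates of $H\setminus O$ from $0$ to $a$, one at a time. While coordinate $i$ is being raised, the current point is at most $v\le w-(1-a)\mathbf 1_{[i]}$. By Lemma 2.1(a) and multilinearity, the $i$-th partial derivative at the current point is therefore at least $(U_{i-1}-U_i)/(1-a)$. Hence,
$$D_2\le\nu\sum_{i\in H}(1-o_i)(U_i-U_{i-1})=\nu\sum_{i\in H}(1-x_i)(U_i-U_{i-1})+\langle g^2,o-x\rangle.$$

*The term $D_3$.* The function $h(T)=F(v\vee\mathbf 1_T)$ is submodular, and $h(T)\ge mh(\varnothing)$ by Lemma 2.1(d). As $v$ equals $1$ on $L\setminus L_\eta$, we have $D_3=h(\varnothing)-h(O\cap L_\eta)$. Adding the elements of $O\cap L_\eta$ in increasing order of index, submodularity gives $D_3\le\langle g^3,o\rangle$. Each set $L_\eta\cap H_r$ is a prefix of $L_\eta$, so
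$$\langle g^3,x\rangle=\int_0^\eta\big(h(\varnothing)-h(L_\eta\cap H_r)\big)\,dr\le\eta\delta F(v).$$
Thus $D_3\le\eta\delta F(v)+\langle g^3,o-x\rangle$.

Finally, $F(w_L)$ and $F(v)$ are both at most $F(o\vee w)/m$ by Lemma 2.1(d). Adding the three bounds proves the lemma. ∎

The last step applies $m$-monotonicity to points that need not dominate $o$. Theorem 4.2 shows that some step of this kind is unavoidable.

**Lemma 5.5.** $\;c\,\mathbb E_sD(s)\le0.0177\,\delta Q+\langle g(x)-\mathbb E_sg^0,o-x\rangle$.

*Proof.* For $i\in H_\theta$, we have $\Pr_s[i\in H_s]=1-W(\theta)/W(x_i)$. The values $U_i$ do not depend on $s$. Hence, for fixed $\tau$,
$$\mathbb E_s\sum_{i\in H_s}(1-x_i)(U_i-U_{i-1})=\sum_{i\in H_\theta}\omega(x_i)(U_i-U_{i-1}),\tag{5}$$
where $\omega(r)=(1-r)\big(1-W(\theta)/W(r)\big)$ for $r\in[\theta,1]$.

Both factors of $\omega$ are non-negative and concave. Thus $\omega$ is log-concave, and its superlevel sets are intervals. For any $\lambda>0$, the indices $i$ with $\omega(x_i)>\lambda$ therefore form a possibly empty range $j+1,\dots,k$. The differences $U_i-U_{i-1}$ over this range sum to
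$$U_k-U_j\le\delta U_k\le\delta F(o\vee w)/m,$$
where both inequalities use Lemma 2.1(d). Integrating over $\lambda$ bounds (5) by $\omega_{\max}\,\delta F(o\vee w)/m$, where $\omega_{\max}$ is the maximum of $\omega$.

By (2), $1-r\le2e(W(1)-W(r))$. The AM–GM inequality then gives
$$\omega_{\max}\le2e\Big(\sqrt{W(1)}-\sqrt{W(\theta)}\Big)^2=\frac{2(e-2)\rho^2}{(1+\sqrt{1-\rho})^2}.$$

Now average Lemma 5.4 over $s$ and $\tau$, recalling that $D(1)=0$ and $\Pr[s<1]=\rho$. This yields
$$c\,\mathbb E_sD(s)\le\frac cm\big(\rho\eta(1+\delta)+\nu\omega_{\max}\delta\big)Q+\langle g(x)-\mathbb E_sg^0,o-x\rangle.$$
The lemma follows from the two estimates
$$\frac{c\rho\eta(1+\delta)}m\le\frac{c\,\delta}{70}\le0.0091\,\delta,\qquad\frac{c\nu\omega_{\max}}m\le\frac{2c(e-1)(e-2)}{49\big(1+\sqrt{6/7}\big)^2}\le0.0086.\qquad∎$$

### 5.4 Averaging over the Threshold

The distribution of $s$ was chosen so that the unknown values $Z(r)$ with $\theta<r<1$ cancel.

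**Lemma 5.6.** $\;\mathbb E_s[\Phi(s)-W(s)Z(s)]=\Phi(\theta)-W(\theta)f(O)$.

*Proof.* The function $\Phi/W$ is continuous on $[\theta,1]$. Outside finitely many points, its derivative is $-(\Phi-WZ)W'/W^2$. The thresholds in $[\theta,1)$ therefore contribute
$$\Phi(\theta)-\frac{W(\theta)}{W(1)}\Phi(1).$$
The threshold $s=1$ contributes $\frac{W(\theta)}{W(1)}\big(\Phi(1)-W(1)f(O)\big)$. Adding the two proves the lemma. ∎

*Proof of Proposition 5.2.* Since $Z(r)\ge mf(O)$,
$$\Phi(\theta)\ge mW(\theta)f(O)+W(\eta)\big(Q-mf(O)\big).$$
Combining this with Lemmata 5.3, 5.5 and 5.6 gives
$$\mathbb E_sF(q_s(1))+\langle g(x),o-x\rangle\ge\big(c-\delta W(\theta)-0.0177\,m\delta\big)f(O)+\big(W(\eta)-0.0177\,\delta\big)\big(Q-mf(O)\big).$$
By (2) and $\eta\le1/20$, we have $W(\eta)\ge0.36\eta=0.018\,\delta$. Since $Q\ge mf(O)$, the last product is non-negative. Finally,
$$c-\delta W(\theta)=\alpha_0(m)+\frac{1-2/e}7\,m\delta\ge\alpha_0(m)+0.0377\,m\delta,$$
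and $0.0377-0.0177=1/50$. ∎

## 6 Conclusion

Under cardinality and matroid constraints, the optimal ratio for $m$-monotone submodular functions lies between $\alpha_0(m)+m(1-m)/50$ and $\beta(m)$. Its distance from $1-1/e$ is therefore of order $1-m$, and the linear interpolation $\alpha_0(m)$ is not optimal for any $m\in(0,1)$.

The main remaining problem is to find the exact ratio. A natural first step is to determine the loss per unit of $1-m$ as $m\to1$, which our results place between $0.131$ and $0.245$. It would also be interesting to beat $\chi$ for every $m>0$.

## Appendix A. Proof of Theorem 2.2

We use the following statement, which combines Lemmata 3.1 and 3.2 of [Von13] with their $m$-monotone versions in Appendix A of [MF22]. For $f$ and $\mathcal G$ as in the theorem and any $\varepsilon>0$, there are $\zeta>0$ and $\hat F\colon[0,1]^{\mathcal N}\to\mathbb R_{\ge0}$ with three properties.

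- $|\hat F(x)-F(x)|\le\varepsilon/2$ for all $x$.
- $\hat F(x)=\hat F(\bar x)$ whenever $\|x-\bar x\|_2\le\zeta$.
- For every positive integer $R$, the function $S\mapsto\hat F(\xi(S))$ on subsets of $\mathcal N\times[R]$ is submodular and $m$-monotone. Here $\xi_u(S)=|\{i:(u,i)\in S\}|/R$.

The rest is the standard argument of [Von13]. Draw $\sigma_1,\dots,\sigma_R\in\mathcal G$ independently and uniformly, and define
$$\xi^\sigma_u(S)=\frac{|\{i:(\sigma_i(u),i)\in S\}|}R,\qquad\tilde f(S)=\hat F(\xi^\sigma(S)).$$
This only relabels the ground set, so $\tilde f$ is non-negative, submodular and $m$-monotone. Take the cardinality bound $kR$ and the set $\tilde O=\{(\sigma_i(u),i):u\in O,\ i\in[R]\}$. Then $\xi^\sigma(\tilde O)=\mathbf 1_O$, and $\xi^\sigma(T)\ge\mathbf 1_O$ for every $T\supseteq\tilde O$. This proves Properties 1 and 2.

For a fixed set $S$, the vector $\xi^\sigma(S)$ is an average of $R$ independent vectors in $\{0,1\}^{\mathcal N}$. Both its expectation and its orbit average equal $\overline{\xi(S)}$, which does not depend on $\sigma$. By Hoeffding's inequality, $\tilde f(S)=\hat F(\overline{\xi(S)})$ with probability $1-e^{-\Omega(R)}$.

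Fix the random bits of the algorithm, and run it, up to its query bound, with the oracle $S\mapsto\hat F(\overline{\xi(S)})$. Its queries and output do not depend on $\sigma$. By a union bound, with probability $1-o(1)$ this oracle agrees with $\tilde f$ on all of them. In that event the run on $\tilde f$ is identical, and its output has value at most $\Gamma+\varepsilon/2$.

Since $\hat F$ is bounded, the expected output value is at most $\Gamma+\varepsilon$ for large $R$. Some fixed choice of $\sigma$ therefore satisfies Property 3. ∎

## References

- [AD26] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
- [AL26] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
- [BF24] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC 2024.
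- [BFNS14] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.
- [BFNS15] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput., 2015.
- [CGL+27] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
- [FK26] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
- [FNS11] M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS 2011.
- [Gro91] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. European J. Oper. Res., 1991.
- [Iye15] R. Iyer. Ph.D. thesis, University of Washington, 2015.
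- [MF22] L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. NeurIPS 2022. Numbering follows arXiv:2202.03051.
- [OV11] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. SODA 2011.
- [PA24] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. NeurIPS 2024.
- [Qi22] B. Qi. On maximizing sums of non-monotone submodular and linear functions. ISAAC 2022.
- [Von13] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
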